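\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{mainthm}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\UT}{\mathrm{UT}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\Pin}{P_{\mathrm{in}}}
\newcommand{\Pfin}{P_{\mathrm{fin}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}

\title[Comparable pairs under thermomajorization]{Comparable pairs under thermomajorization:\\ the full range of decay exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
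The stochastic matrices that fix a strictly positive $n$-vector $q$ induce the thermomajorization relation $\prec_q$ on the simplex $\Delta_{n-1}$. How likely are two independent uniform points $X,Y$ to satisfy $X\prec_qY$? This probability was known to tend to zero for constant $q$ (majorization), and to equal $1/n$ in the limiting case of UT-majorization. We prove that it lies between $n^{-1-o(1)}$ and $n^{-1/12-\vartheta+o(1)}$, uniformly in $q$, and that both exponents are optimal. Here $\vartheta\in[1/(4\sqrt3),1/4]$ is the persistence exponent of an explicit stationary Gaussian process. We also find a necessary and sufficient condition on $q$ for the maximal success probability of converting $Y$ into $X$ to tend to $1$ in probability. For constant $q$ we obtain its limit law on the scale $1/\log n$ and the exact asymptotics of its lower tail.
\end{abstract}

\maketitle

\section{Introduction}

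In a resource theory with $n$ levels, the states are the points of the probability simplex $\Delta_{n-1}$, and the free operations form a semigroup of stochastic matrices acting on row vectors. A state $x$ lies below a state $y$ when a free operation takes $y$ to $x$. When this fails, one looks for the largest $p$ such that $y$ can be taken to a mixture $px+(1-p)z$ with $z\in\Delta_{n-1}$. This number is the \textbf{maximal success probability of conversion}.

Cunden, Czartowski, Gramegna and de Oliveira Junior~\cite{CCGO} studied both notions for independent uniform points $X,Y$ of $\Delta_{n-1}$. Their first main theorem concerns majorization $\prec$, which comes from the doubly stochastic matrices, and its success probability $\Pi$. It states that, as $n\to\infty$,
\begin{equation}\label{eq:source}
P(X\prec Y)\to0,\qquad \Pi(X,Y)\to1\ \text{ in probability}.
\end{equation}
The first limit goes back to~\cite{CFFG}. Their second main theorem concerns the relation $\prec^{\UT}$ induced by upper-triangular stochastic matrices. There $P(X\prec^{\UT}Y)=1/n$, and the success probability is asymptotically uniform on $[0,1]$.

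These two relations are extreme members of one family. Given $q\in(0,\infty)^n$, write $x\prec_qy$ if $x=yQ$ for a stochastic matrix $Q$ with $qQ=q$, and let $\Pi_q(x,y)$ be the corresponding success probability. If $q_i=e^{-\beta E_i}$ are the Gibbs weights of a Hamiltonian, then $\prec_q$ is \textbf{thermomajorization}~\cite{HO}. Infinite temperature gives majorization. For distinct energy levels, the zero-temperature limit gives UT-majorization.

What becomes of~\eqref{eq:source} for an arbitrary Hamiltonian at an arbitrary positive temperature? The question of typical incomparability under thermomajorization is raised by Jain, Kwan and Michelen~\cite{JKM}. We answer it for uniform random states, with no assumption on $q$ other than positivity.

\subsection{Thermomajorization}
Let $\vartheta$ be the persistence exponent of the centred stationary Gaussian process with correlation $(1+|u|/2)e^{-|u|/2}$. It is defined in Section~\ref{sec:pers}, and satisfies $1/(4\sqrt3)\le\vartheta\le1/4$. For $n\geq2$ and $q\in(0,\infty)^n$, let $\lambda(q)\in(0,\log n]$ be the solution of
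\begin{equation}\label{eq:lambda}
\sum_{i=1}^n\exp\Bigl(-\lambda\,\frac{q_i}{\min_jq_j}\Bigr)=1 .
\end{equation}

\begin{mainthm}\label{thm:main1}
Let $X,Y$ be independent and uniform in $\Delta_{n-1}$. As $n\to\infty$,
\begin{equation}\label{eq:range}
\inf_{q\in(0,\infty)^n}P(X\prec_qY)=n^{-1+o(1)},\qquad
\sup_{q\in(0,\infty)^n}P(X\prec_qY)=n^{-\frac1{12}-\vartheta+o(1)},
\end{equation}
and every exponent in $[\frac1{12}+\vartheta,1]$ is attained by some sequence $q^{(n)}\in(0,\infty)^n$. Moreover, for any sequence $q^{(n)}\in(0,\infty)^n$,
\begin{equation}\label{eq:iff}
\Pi_{q^{(n)}}(X,Y)\to1\ \text{ in probability}\quad\text{if and only if}\quad\lambda(q^{(n)})\to\infty .
\end{equation}
\end{mainthm}

Thus the first half of~\eqref{eq:source} holds for all Gibbs vectors at once: for large $n$, the probability is below $n^{-0.227}$ whatever $q$ is. On the scale of exponents, UT-majorization is the least favourable case. The most favourable one is a single ground state lying well below a degenerate excited level. The second half of~\eqref{eq:source} holds precisely when there are many levels near the top of the spectrum, in the sense measured by $\lambda(q)$. For constant $q$ one has $\lambda(q)=\log n$, so Theorem~\ref{thm:main1} contains~\eqref{eq:source}.

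\subsection{Majorization}
For constant $q$ we determine how fast $\Pi(X,Y)$ approaches $1$.

\begin{mainthm}\label{thm:main2}
Let $X,Y$ be independent and uniform in $\Delta_{n-1}$, and let $Z_i,Z_i'$, $i\ge1$, be independent exponential variables with rate $1$. As $n\to\infty$,
\begin{equation}\label{eq:law}
(\log n)\bigl(1-\Pi(X,Y)\bigr)\longrightarrow M:=\sup_{k\ge1}\sum_{i=1}^\infty\frac{Z_i-Z_i'}{\max(i,k)}
\end{equation}
in distribution, and $0<M<\infty$ almost surely. Moreover, for each fixed $t\in(0,1)$,
\begin{equation}\label{eq:tail}
P\bigl(\Pi(X,Y)\le t\bigr)\sim\Gamma(1+1/t)\,n^{1-1/t}.
\end{equation}
\end{mainthm}

The scale $1/\log n$ accounts for the slow convergence seen in the simulations of~\cite{CCGO}.

\subsection{Outline of the paper}
Section~\ref{sec:back} recalls two criteria for thermomajorization and introduces the Gaussian processes that we need. Section~\ref{sec:comp} reviews earlier work, states the upper and lower bounds on $P(X\prec_qY)$, and deduces~\eqref{eq:range}. Section~\ref{sec:succ} gives a formula for $\Pi_q$ and a quantitative form of~\eqref{eq:iff}. The main proofs are in Section~\ref{sec:proofs}. Appendix~\ref{app} contains the covariance computations.

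\section{Background}\label{sec:back}

We write $a_+=\max(a,0)$, $a\wedge b=\min(a,b)$ and $[n]=\{1,\dots,n\}$. A \textbf{weight vector} is a vector with strictly positive entries. The relation $\prec_q$ does not change when $q$ is multiplied by a positive constant.

\subsection{Criteria for thermomajorization}
For $x,y\in\Delta_{n-1}$ and a weight vector $q$, it is classical (see~\cite[Ch.~14.B]{MOA} and~\cite{ED}) that
\begin{equation}\label{eq:hinge}
x\prec_qy\quad\text{iff}\quad\sum_i(x_i-tq_i)_+\le\sum_i(y_i-tq_i)_+\ \text{ for all }t\ge0 .
\end{equation}
The sum on the left equals $\max_{A\subset[n]}\sum_{i\in A}(x_i-tq_i)$. By linear programming duality, \eqref{eq:hinge} is therefore equivalent to
\begin{equation}\label{eq:lorenz}
\sum_{i\in A}x_i\le\max\Bigl\{\sum_i\theta_iy_i:\ \theta\in[0,1]^n,\ \sum_i\theta_iq_i\le\sum_{i\in A}q_i\Bigr\}\quad\text{for all }\emptyset\ne A\subsetneq[n].
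\end{equation}

\subsection{Persistence exponents}\label{sec:pers}
Slepian's inequality~\cite{Sle} says the following. For centred Gaussian vectors with unit variances, the probability that all coordinates exceed a given level does not decrease when the correlations increase. The same holds for continuous Gaussian processes on a compact interval.

Let $\zeta_0,\zeta_1,\zeta_2$ be the continuous centred stationary Gaussian processes with covariances
\[
\rho_0(u)=e^{-|u|/2},\qquad\rho_1(u)=\tfrac32e^{-|u|/2}-\tfrac12e^{-3|u|/2},\qquad\rho_2(u)=\bigl(1+\tfrac{|u|}2\bigr)e^{-|u|/2}.
\]
These functions are positive. So, by Slepian's inequality and subadditivity, the \textbf{persistence exponents}
\[
\theta_j=-\lim_{L\to\infty}\frac1L\log P(\zeta_j>0\text{ on }[0,L])
\]
exist. The processes $\zeta_0$ and $\zeta_1$ are Brownian motion and integrated Brownian motion, normalized and run in logarithmic time. It is known that $\theta_0=1/2$ and $\theta_1=1/4$; see~\cite{Sin,Mol,AS}. We set $\vartheta:=\theta_2$.

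For $u\ge0$ we have $\rho_1(u)\le\rho_2(u)\le\rho_1(u/\sqrt3)$. The first inequality is $e^{-u}\ge1-u$. For the second, the difference $\rho_1(u/\sqrt3)-\rho_2(u)$ is given on $[0,\infty)$ by an exponential polynomial with four terms, which has at most three real zeros counted with multiplicity. It has a triple zero at $0$ and is positive for large $u$. Slepian's inequality now gives
\[
\frac1{4\sqrt3}\le\vartheta\le\frac14 .
\]
Comparisons of this kind were used by Molchan~\cite{Mol}. We do not evaluate $\vartheta$.

\section{Probability of comparability}\label{sec:comp}

Put $P_n(q)=P(X\prec_qY)$, with $X,Y$ independent and uniform in $\Delta_{n-1}$. This is the mean relative volume of the future thermal cone, whose geometry is studied in~\cite{OCZK}.

For constant $q$, Cunden, Facchi, Florio and Gramegna~\cite{CFFG} proved that $P_n(q)\to0$ by relating the smallest coordinates of $X$ and $Y$ to an integrated random walk. Their simulations suggest a decay close to $n^{-0.41}$. The best earlier bound that we know of is the following.

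\begin{thm}[\cite{JKM}]\label{thm:JKM}
There is a constant $C$ such that $P(X\prec Y)\le C(\log n/n)^{1/16}$.
\end{thm}

The identity $P(X\prec^{\UT}Y)=1/n$ is in~\cite{CCGO}, and for the uniform measure also in~\cite{Fri}. Later papers treat zero-temperature limits of the semigroups~\cite{CCGL}, and meets and joins of many random states~\cite{BCGL}. We know of no earlier asymptotic bound on $P_n(q)$ for general $q$. Our two bounds are as follows.

\begin{thm}\label{thm:upper}
Uniformly in $q\in(0,\infty)^n$, we have $P_n(q)\le n^{-1/12-\vartheta+o(1)}$.
\end{thm}

\begin{thm}\label{thm:lower}
Uniformly in $q\in(0,\infty)^n$, we have $P_n(q)\ge n^{-1-o(1)}$. For $q=(1,\dots,1,K)$, uniformly in $K\ge n$, we have $P_n(q)\ge n^{-1/12-\vartheta-o(1)}$.
\end{thm}

Theorem~\ref{thm:upper} applies to every semigroup of stochastic matrices with a common strictly positive fixed vector. For constant $q$ it improves the exponent $1/16$ of Theorem~\ref{thm:JKM}, although we do not claim that it is sharp for that particular $q$.

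\begin{proof}[Proof of~\eqref{eq:range} and of the claim on intermediate exponents]
The two theorems give the supremum, and the lower bound on the infimum. Now fix $n$, take $q_i=K^i$, and let $K\to\infty$. The right side of~\eqref{eq:lorenz} tends to $y_1+\dots+y_{\max A}$. So, almost surely, the indicator of $X\prec_qY$ tends to the indicator that $\sum_{i\le k}X_i\le\sum_{i\le k}Y_i$ for all $k$. This is the event $X\prec^{\UT}Y$. Hence $\inf_qP_n(q)\le1/n$.

The right side of~\eqref{eq:lorenz} is continuous in $q$, and for given $q$ equality in~\eqref{eq:lorenz} has probability zero. So $P_n$ is continuous on the connected set $(0,\infty)^n$, and its range is an interval.
\end{proof}

The upper extreme also corresponds to a familiar order. Recall that $x$ is \textbf{weakly majorized} by $y$, written $x\prec_wy$, if for every $k$ the sum of the $k$ largest entries of $x$ is at most that of $y$.

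\begin{cor}
If $X,Y$ are independent and uniform in $\{x\in[0,\infty)^{n-1}:\sum_ix_i\le1\}$, then $P(X\prec_wY)=n^{-1/12-\vartheta+o(1)}$.
\end{cor}

\begin{proof}
Take $q=(1,\dots,1,K)$ and let $K\to\infty$ in~\eqref{eq:lorenz}. If $n\in A$, the right side tends to $1$. Otherwise it tends to the sum of the $|A|$ largest of $y_1,\dots,y_{n-1}$. So $P_n(q)$ tends to the probability in the statement, and our bounds are uniform in $K\geq n$.
\end{proof}

The proofs regard the two sides of~\eqref{eq:hinge} as random processes in $t$. The main observation is Lemma~\ref{lem:cov}: when time is measured by variance, their correlations obey sharp bounds that do not involve $q$. Small $t$ then contributes at least $\theta_1/3=1/12$ to the exponent, and large $t$ at least $\vartheta$. The lower bound needs two further steps. One treats an initial range of $t$ where the Gaussian approximation fails. The other joins the constraints at small and large $t$, which are negatively correlated.

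Gaussian approximation, correlation inequalities and changes of measure are established tools for persistence problems; see~\cite{DPSZ,AD}. A discrete relative of $\zeta_2$ appears in the work of Melczer, Michelen and Mukherjee~\cite{MMM} on integer partitions.

\section{Maximal success probability}\label{sec:succ}

Alhambra, Oppenheim and Perry~\cite{AOP} expressed $\Pi_q$ as a minimal ratio of thermomajorization curves. We use the following form of their result.

\begin{prop}\label{prop:Pi}
For $x,y\in\Delta_{n-1}$ and a weight vector $q$, the number $\Pi_q(x,y)$ is the largest $p\ge0$ such that
\begin{equation}\label{eq:Pi}
\sum_i(px_i-tq_i)_+\le\sum_i(y_i-tq_i)_+\quad\text{for all }t\ge0 .
\end{equation}
\end{prop}

\begin{proof}
If $px+(1-p)z\prec_qy$, then~\eqref{eq:hinge} gives~\eqref{eq:Pi}. Conversely, assume~\eqref{eq:Pi}. The case $t=0$ shows that $p\le1$. Choose $a\ge0$ so that $\tilde x_i=\max(px_i,aq_i)$ defines a probability vector. For $t\ge a$ we have $(\tilde x_i-tq_i)_+=(px_i-tq_i)_+$. For $t\le a$ we have $\sum_i(\tilde x_i-tq_i)_+=\sum_i(y_i-tq_i)$. Hence $\tilde x\prec_qy$. Since $\tilde x\geq px$, it has the form $px+(1-p)z$.
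\end{proof}

The next theorem implies~\eqref{eq:iff}.

\begin{thm}\label{thm:Pi}
Let $X,Y$ be independent and uniform in $\Delta_{n-1}$. There are absolute constants $c,C>0$ such that, for all $n\ge2$, $q\in(0,\infty)^n$ and $\epsilon\in(0,1)$,
\[
P\bigl(\Pi_q(X,Y)<1-\epsilon\bigr)\le Ce^{-c\epsilon\lambda(q)},\qquad
P\bigl(\Pi_q(X,Y)\le\tfrac12\bigr)\ge ce^{-4\lambda(q)}-Ce^{-cn}.
\]
\end{thm}

For example, take equally spaced levels, $q_i=e^{\beta_ni}$ with $\beta_n\ge0$. By~\eqref{eq:lambda}, the success probability tends to $1$ exactly when $\beta_n\to0$.

\section{Proofs}\label{sec:proofs}

Throughout, $\ell=\log n$, and $n$ is large whenever an asymptotic statement is being proved. The constants $c,C>0$ and the $o(1)$ terms do not depend on $q$. We write $a\asymp b$ if $ca\le b\le Ca$. An event is \textbf{overwhelming} if it fails with probability at most $Ce^{-c\ell^2}$.

Let $Z_i,Z_i'$ be independent exponential variables with rate $1$, and put $S=\sum_{i\le n}Z_i$ and $S'=\sum_{i\le n}Z_i'$. Then $X=Z/S$ and $Y=Z'/S'$ are independent and uniform, and $(X,Y)$ is independent of $(S,S')$. The events $\max_{i\le n}\max(Z_i,Z_i')\le\ell^2$ and $|S-n|+|S'-n|\le\ell\sqrt n$ are overwhelming.

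An event is \textbf{increasing} if it is preserved when the $Z_i$ increase and the $Z_i'$ decrease. Its complement is then \textbf{decreasing}. By Harris's inequality~\cite{Har}, two increasing events are positively correlated, and so are two decreasing events.

\subsection{Preparatory results}
We use four standard facts.

\smallskip
\noindent\emph{Bernstein's inequality}~\cite[Theorem 2.8.4]{Ver}. Let $\Sigma$ be a sum of independent variables with values in $[0,b]$, and let $\mu=E\Sigma$. Then the event
\begin{equation}\label{eq:bern}
|\Sigma-\mu|\le\ell\sqrt{b\mu}+b\ell^2
\end{equation}
is overwhelming. On it, $\Sigma\le2\mu+2b\ell^2$.

\smallskip
\noindent\emph{Change of measure.} Suppose that the density of $\tilde P$ with respect to $P$ has $\nu$-th moment $n^{o(1)}$ for each fixed $\nu>1$. Then H\"older's inequality gives, for each fixed $\nu>1$,
\begin{equation}\label{eq:holder}
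\tilde P(A)\le n^{o(1)}P(A)^{1-1/\nu}.
\end{equation}
In particular, if $\tilde P(A)\ge n^{-2}$, then $P(A)\ge n^{-o(1)}\tilde P(A)$.

\smallskip
\noindent\emph{Sparre Andersen's theorem}~\cite{SA}. Put $k$ given numbers in uniformly random order and give them independent symmetric signs. Then all partial sums are nonnegative with probability at least $4^{-k}\binom{2k}k\ge\frac12(k+1)^{-1/2}$. (The first bound is an equality for generic numbers, and the general case follows by taking limits.)

\smallskip
\noindent\emph{Zaitsev's theorem}~\cite[Theorem 1.1]{Zai}. Let $\Sigma$ be a sum of independent centred vectors in $\R^d$, each of Euclidean norm at most $b$. Let $\hat\Sigma$ be a centred Gaussian vector with the same covariance. For every Borel set $A$, with $\delta$-neighbourhood $A^\delta$,
\begin{equation}\label{eq:zai}
P(\Sigma\in A)\le P(\hat\Sigma\in A^\delta)+Cd^{5/2}\exp\bigl(-c\delta/(d^{5/2}b)\bigr).
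\end{equation}

\smallskip
We now introduce the processes to be studied. For $t\ge0$ and $r>0$, set
\[
G(t)=\sum_i\bigl[Z_i\wedge tq_i-Z_i'\wedge tq_i\bigr],\qquad
H^r(t)=\sum_i\bigl[(rZ_i'-tq_i)_+-(Z_i-tq_i)_+\bigr],\qquad H=H^1 .
\]
Note that $G(t)-H(t)=S-S'$. By~\eqref{eq:hinge}, for $r=S/S'$,
\begin{equation}\label{eq:event}
X\prec_qY\ \text{ iff }\ H^r\ge0\text{ on }[0,\infty),\qquad\text{and}\qquad H^r(t)=\sum_i\bigl[Z_i\wedge tq_i-(rZ_i')\wedge tq_i\bigr].
\end{equation}

Let $a_i=\min(Z_i,Z_i')$, $b_i=\max(Z_i,Z_i')$ and $\xi_i=\operatorname{sign}(Z_i-Z_i')$. The signs $\xi_i$ are independent, symmetric, and independent of all the $(a_j,b_j)$. Let $f_i(t)$ be the length of $[a_i,b_i]\cap[0,tq_i]$, and $h_i(t)$ the length of $[a_i,b_i]\cap[tq_i,\infty)$. Then
\[
G=\sum_i\xi_if_i,\qquad H=-\sum_i\xi_ih_i .
\]
We write $G_I,H_I$ for these sums restricted to $i\in I$, and $q_I=(q_i)_{i\in I}$. Finally, put
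\[
V(t)=\Var G(t),\qquad W(t)=\Var H(t),\qquad N(t)=\sum_i(1\wedge tq_i).
\]

\begin{lem}\label{lem:cov}
The function $V$ increases strictly and continuously from $0$ to $2n$, and $W$ decreases strictly and continuously from $2n$ to $0$. We have
\[
V(t)\asymp\sum_i(1\wedge tq_i)^3,\qquad W(t)\asymp\sum_ie^{-tq_i},\qquad V(rt)\le r^3V(t)\quad(r\ge1).
\]
For $t,t'>0$, let $u=\log(V(t')/V(t))$ and $u'=\log(W(t)/W(t'))$. Then:
\begin{enumerate}
\item[(a)] $\rho_0(u)\le\Corr(G(t),G(t'))\le\rho_1(u/3)$;
\item[(b)] $\rho_0(u')\le\Corr(H(t),H(t'))\le\rho_2(u')$;
\item[(c)] $\Corr(G(t),G(t'))\ge\rho_1(2\log(t'/t))$;
\item[(d)] $\Cov(G(t),H(t'))\le0$.
\end{enumerate}
Suppose that all $q_i=1$. Then the upper bound in \textup{(a)} is attained in the limit $t,t'\to0$ with $u$ bounded, and in this limit $u/3-\log(t'/t)\to0$. The upper bound in \textup{(b)} is attained in the limit $t,t'\to\infty$ with $u'$ bounded.
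\end{lem}

The proof is in Appendix~\ref{app}.

\begin{lem}\label{lem:max}
Let $\varphi_1,\dots,\varphi_n$ be nonnegative continuous deterministic functions on a compact interval, all nondecreasing or all nonincreasing. Let $\sigma^2=\max_t\sum_i\varphi_i(t)^2$. Then, for $x>0$,
\[
P\Bigl(\max_t\Bigl|\sum_i\xi_i\varphi_i(t)\Bigr|>x\sigma\Bigr)\le Ce^{-cx^2}.
\]
\end{lem}

\begin{proof}
The process is subgaussian for the Euclidean distance between the vectors $\varphi(t)$. By monotonicity, $\|\varphi(t')-\varphi(t)\|^2\le\bigl|\|\varphi(t')\|^2-\|\varphi(t)\|^2\bigr|$. So these vectors can be covered by $1+\sigma^2/\delta^2$ balls of radius $\delta$. Apply Dudley's inequality~\cite[Theorem 8.1.6]{Ver}.
\end{proof}

We always apply this lemma conditionally on all the $(a_i,b_i)$. The next lemma bounds the probability of staying positive on one \textbf{window}, that is, an interval over which the variance changes by a bounded factor.

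\begin{lem}\label{lem:window}
Let $(F,\sigma^2)$ be $(G,V)$ or $(H,W)$. Fix $L>0$ and a continuous centred stationary Gaussian process $\zeta$ with unit variance and correlation $\rho$. Consider a sequence of weight vectors and of continuous monotone maps $t:[0,L]\to(0,\infty)$. Assume that:
\begin{enumerate}
\item[(i)] $\log\sigma^2(t(u))$ is nondecreasing and $3$-Lipschitz in $u$, and $\sigma^2(t(0))\to\infty$;
\item[(ii)] $\liminf\Corr(F(t(u)),F(t(u')))\ge\rho(u-u')$ for all $u,u'\in[0,L]$.
\end{enumerate}
Then, for any sequence $\delta\to0$,
\[
\liminf P\bigl(F\ge\delta\sigma\text{ on }t([0,L])\bigr)\ge P(\zeta>0\text{ on }[0,L]).
\]
\end{lem}

\begin{proof}
The increment of $F$ over $[t,t']$ is $\sum_i\xi_id_i$, where $d_i$ is the length of $[a_i,b_i]\cap[tq_i,t'q_i]$. Given $a_i$ and $d_i>0$, the variable $d_i$ is the minimum of an exponential variable and a constant. Integration by parts then gives $Ed_i^4\le12Ed_i^2$. The same bound holds for $f_i(t)$ and $h_i(t)$.

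The lower bounds in Lemma~\ref{lem:cov}(a),(b) give $\sum_iEd_i^2\le\Delta:=|\sigma^2(t')-\sigma^2(t)|$. By Lemma~\ref{lem:max}, the oscillation of $F$ on $[t,t']$ has fourth moment at most $CE(\sum_id_i^2)^2\le C(\Delta^2+\Delta)$.

Let $\sigma_0=\sigma(t(0))$, and cut $[0,L]$ into $k$ equal pieces. The probability that $F(t(\cdot))/\sigma_0$ oscillates by more than $x$ on some piece is at most $C_Lx^{-4}(k^{-1}+\sigma_0^{-2})$. Together with (i), this shows that $F(t(\cdot))/\sigma(t(\cdot))$ is tight in $C[0,L]$. The fourth moment bound also gives Lyapunov's condition. So every subsequential limit is a continuous centred Gaussian process with unit variance and correlation at least $\rho$.

For $x>0$, the portmanteau theorem and Slepian's inequality now give $\liminf P(\min F/\sigma>x)\ge P(\min\zeta>x)$. Let $x\downarrow0$.
\end{proof}

Since the lemma holds along every admissible sequence, it holds uniformly over the windows used below.

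\subsection{Proof of Theorem~\ref{thm:upper}}
Let $m=e^{\sqrt\ell}$ and $T=\lfloor\ell-2\sqrt\ell\rfloor$. Let $u$ run over the multiples of $1/\lceil\ell^2\rceil$ in $[0,T]$. Define $t_u$ and $t_u'$ by
\[
V(t_u)=W(t_u')=me^u\in[m,n/m].
\]

By independence, $P_n(q)=2P(X\prec_qY,\ S\ge S')$. On this event $r=S/S'\ge1$, so~\eqref{eq:event} gives, for all $t$,
\[
G(t)\ge0,\qquad H(t)\ge-(r-1)\sum_iZ_i'\,\one\{rZ_i'>tq_i\}.
\]
With overwhelming probability, $r-1\le C\ell/\sqrt n$ and all $Z_i'\le\ell^2$. Then $rZ_i'>tq_i$ implies $Z_i'>tq_i-1$. By~\eqref{eq:bern}, at each $t=t_u'$ the number of such $i$ is overwhelmingly at most $CW(t)$. In that case
\[
H(t)\ge-C\ell^3W(t)/\sqrt n\ge-\sqrt{W(t)}/\ell .
\]
Let $\Sigma$ be the vector with coordinates $G(t_u)/\sqrt{V(t_u)}$ and $H(t_u')/\sqrt{W(t_u')}$. Its dimension is $d=O(\ell^3)$, and we have shown that
\[
P_n(q)\le2P(\text{all coordinates of }\Sigma\text{ are }\ge-1/\ell)+Ce^{-c\ell^2}.
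\]

The vector $\Sigma$ is a sum over $i$ of independent symmetric vectors. Multiply the $i$-th of them by $\one\{b_i\le\ell^2\}$. Overwhelmingly this changes nothing. The new summands are still symmetric, and have norm at most $\ell^2\sqrt{d/m}$. Apply~\eqref{eq:zai} with $\delta=1/\ell$; the error is $O(e^{-\ell^2})$. To restore the covariance of $\Sigma$, add to the resulting Gaussian vector an independent one with the covariance of the discarded parts. The coordinates of the added vector have variance at most $e^{-\ell^2/2}$, so overwhelmingly they are all smaller than $1/\ell$ in absolute value.

It remains to bound the probability that a Gaussian vector with the covariance of $\Sigma$ has all coordinates at least $-3/\ell$. By Lemma~\ref{lem:cov}(a),(b),(d) and Slepian's inequality, this is at most
\begin{equation}\label{eq:product}
P\bigl(\zeta_1(u/3)\ge-3/\ell\text{ on the grid}\bigr)\;P\bigl(\zeta_2(u)\ge-3/\ell\text{ on the grid}\bigr).
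\end{equation}

Let $\zeta$ be $\zeta_1(\cdot/3)$ or $\zeta_2$, and let $\rho$ be its correlation. Since $\rho''$ is Lipschitz, $\zeta'$ is a continuous stationary Gaussian process. Its maximum over a unit interval has Gaussian tails, so $\max_{[0,T]}|\zeta'|\le\ell$ overwhelmingly. On that event, the grid condition implies $\zeta\ge-4/\ell$ on $[0,T]$.

For a suitable $C$, the function $\psi(u)=C\ell^{-1}\int_0^T\rho(u-s)\,ds$ is at least $5/\ell$ on $[0,T]$. Its squared Cameron--Martin norm is
\[
C^2\ell^{-2}\int_0^T\!\!\int_0^T\rho(u-s)\,du\,ds=O(1/\ell).
\]
So~\eqref{eq:holder} applies to the law of $\zeta+\psi$. For each fixed $\nu>1$ it gives
\[
P(\zeta\ge-4/\ell\text{ on }[0,T])\le n^{o(1)}P(\zeta>0\text{ on }[0,T])^{1-1/\nu}.
\]
Since $T\sim\log n$, the product~\eqref{eq:product} is at most $n^{-\theta_1/3-\theta_2+o(1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We first treat small and large $t$ separately. Let $q$ be a weight vector whose length lies between $n/2$ and $n$; we keep $\ell=\log n$. Define $t_0$ by $W(t_0)=\sqrt\ell$, and set
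\begin{align*}
\Pin(q)&=P\bigl(G(t)\ge0\text{ whenever }V(t)\le n/\ell\bigr),\\
\Pfin(q)&=P\left(\begin{array}{l}H(t)\ge\sqrt{W(t)}/\ell\ \text{ whenever }\sqrt\ell\le W(t)\le n/\ell,\\ \text{and }Z_i\le\max(t_0q_i,Z_i'/2)\text{ for all }i\end{array}\right).
\end{align*}
Theorem~\ref{thm:lower} follows at once from the next two propositions.

\begin{prop}\label{prop:ends}
Uniformly over weight vectors of length between $n/2$ and $n$,
\[
\Pin(q)\ge n^{-1/2-o(1)},\qquad\Pfin(q)\ge n^{-1/2-o(1)}.
\]
If $q=(1,\dots,1,K)$ with $K\ge n$, then $\Pin(q)\ge n^{-1/12-o(1)}$ and $\Pfin(q)\ge n^{-\vartheta-o(1)}$. The last bound also holds for $q=(1,\dots,1)$.
\end{prop}

\begin{prop}\label{prop:glue}
Let $q_1\le\dots\le q_n$ and $J=\{1,\dots,\lceil\ell^{15}\rceil\}$. Uniformly in $q$,
\[
P_n(q)\ge n^{-o(1)}\,\Pin(q_{[n]\setminus J})\min_{|I|\ge n/2}\Pfin(q_I).
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:ends}]
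In each part we fix $L$, let $n\to\infty$, and then let $L\to\infty$.

\smallskip
\emph{Bounds on $\Pfin$.} Cover the range $\sqrt\ell\le W\le n/\ell$ by at most $\ell/L+1$ windows, over each of which $\log W$ changes by $L$. Parametrize them by $\log W$. By Lemmas~\ref{lem:cov}(b) and~\ref{lem:window}, the event that $H\ge\sqrt W/\ell$ on a given window has probability at least $P(\zeta_0>0\text{ on }[0,L])-o(1)$.

For the two special vectors, $t\to\infty$ uniformly on these windows, and the weight $K$ contributes $O(e^{-n})$ to the covariances. By the last part of Lemma~\ref{lem:cov}, we may then replace $\zeta_0$ by $\zeta_2$.

The condition $Z_i\le\max(t_0q_i,Z_i'/2)$ fails with probability at most $e^{-t_0q_i}\wedge\frac23$. So it holds for all $i$ with probability at least $e^{-CW(t_0)}=n^{-o(1)}$. All these events are decreasing, and Harris's inequality gives the bounds on $\Pfin$.

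\smallskip
\emph{The general bound on $\Pin$: small variance.} Define $t_*$ by $V(t_*)=\sqrt\ell$, and put $s_i=t_*q_i$. Note that $N(t_*)\ge c\sqrt\ell\ge1$. We claim that
\begin{equation}\label{eq:start}
P(G\ge0\text{ on }[0,t_*])\ge N(t_*)^{-1/2}n^{-o(1)}.
\end{equation}
At most $C\sqrt\ell$ indices have $s_i>1$. For these we require $\xi_i=1$, which has probability $n^{-o(1)}$. To each other index we attach at most one jump:
\begin{itemize}
\item a jump $-q_i$ at time $ut_*$, if $Z_i=us_i$ with $u\le1$ and $Z_i'>Z_i$;
\item a jump $+q_i$ at time $ut_*$, if $Z_i'=us_i$ with $u\le1$ and $Z_i>s_i$.
\end{itemize}
The right derivative of $\xi_if_i$ is $q_i(\one\{Z_i>tq_i\}-\one\{Z_i'>tq_i\})$. For $t<t_*$ it is at least the jump of $i$ if that jump has occurred, and at least $0$ otherwise. So it suffices that all partial sums of the jumps, in chronological order, be nonnegative. Call this event $A$.

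The two kinds of jump have densities $s_ie^{-2s_iu}$ and $s_ie^{-s_iu-s_i}$ for $u\in[0,1]$. Let $\tilde P$ be the law of the jumps under which the indices are still independent, but both densities equal $s_ie^{-2s_i}$. Under $\tilde P$, given the set of indices that jump, their order is uniform and their signs are independent and symmetric. Sparre Andersen's theorem and Jensen's inequality give
\[
\tilde P(A)\ge\tfrac12\bigl(1+2N(t_*)\bigr)^{-1/2}.
\]

Under $P$, index $i$ has a jump with probability at most $2s_i$, and has none with probability at least $e^{-2}$. Its likelihood ratio is $1+O(s_i)$ in the first case and $1+O(s_i^2)$ in the second. The ratio is thus bounded, with mean $1$ and variance $O(s_i^3)$. So its $\nu$-th moment is at most $\exp(C_\nu s_i^3)$. As $\sum_{s_i\le1}s_i^3\le C\sqrt\ell$, inequality~\eqref{eq:holder} proves~\eqref{eq:start}.

\smallskip
\emph{The general bound on $\Pin$: large variance.} Let $R=e^L>2$. For $s>1/R$ we have $1\wedge s\le R^2(1\wedge s)^3$. So there is a constant $C_R\ge1$ such that, for all $t$,
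\[
\sum_{i:\,Rtq_i>1}(1\wedge tq_i)\le\tfrac12C_RV(t).
\]
Put $\Phi=\max(N,C_RV)$. Starting at $t_*$, build consecutive windows $[t,t']$ as follows, until $V$ exceeds $n/\ell$.
\begin{itemize}
\item If $N(t)\ge C_RV(t)$, let $t'=Rt$. Then $N(t')\ge R\sum_{i:\,Rtq_i\le1}tq_i\ge RN(t)/2$. Parametrize the window by $te^u$. By Lemma~\ref{lem:cov}(c), Lemma~\ref{lem:window} applies with $\zeta=\zeta_1(2\,\cdot)$.
\item Otherwise define $t'$ by $V(t')=RV(t)$, and parametrize the window by $\log V$. By Lemma~\ref{lem:cov}(a), Lemma~\ref{lem:window} applies with $\zeta=\zeta_0$.
\end{itemize}
Both comparison processes have persistence exponent $1/2$. In both cases $\Phi(t')\ge R\Phi(t)/2$. Since $N(t_*)\le\Phi\le2C_Rn$ on $[t_*,\infty)$, the number of windows is at most $\log(2C_Rn/N(t_*))/(L-\log2)$.

By Harris's inequality, $G\ge0$ on all the windows with probability at least $(n/N(t_*))^{-1/2}n^{-o(1)}$. Another use of Harris's inequality, with~\eqref{eq:start}, gives $\Pin(q)\ge n^{-1/2-o(1)}$.

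\smallskip
\emph{The bound on $\Pin$ for $q=(1,\dots,1,K)$.} Let $k$ be the last index, and let $G^\circ,V^\circ$ refer to the unit weights alone. Define $t_*$ now by $V^\circ(t_*)=\sqrt\ell$, and put $\tau=(1+\sqrt\ell)/n$. Consider the three increasing events
\[
\{Z_k'\le1,\ Z_k\ge1+\sqrt\ell\},\qquad\{Z_i\ge\tau\text{ for all }i<k\},\qquad\{G^\circ\ge-\sqrt\ell\text{ on }[0,t_*]\}.
\]
The first two have probability at least $ce^{-\sqrt\ell}$. The third has probability $1-o(1)$, because Lemma~\ref{lem:max} gives $E\max_{[0,t_*]}(G^\circ)^2\le C\sqrt\ell$.

On the first event, the $k$-th term of $G$ is nonnegative for all $t$, and it is at least $\sqrt\ell$ for $t\ge\tau$ because $K\ge n$. On the second, $G^\circ\ge0$ on $[0,\tau]$. So the three events together give $G\ge0$ on $[0,t_*]$, and beyond $t_*$ it suffices to have $G^\circ\ge0$.

In the remaining range $t\to0$ uniformly, and $V^\circ(t)\asymp nt^3$. So this range is covered by at most $\ell/(3L)+1$ windows $[t,e^Lt]$. By the last part of Lemma~\ref{lem:cov}, Lemma~\ref{lem:window} applies to each with $\zeta=\zeta_1$. Harris's inequality gives $\Pin(q)\ge n^{-\theta_1/3-o(1)}$.
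\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:glue}]
Let $p_*=\Pin(q_{[n]\setminus J})\min_{|I|\ge n/2}\Pfin(q_I)$. By Proposition~\ref{prop:ends}, $p_*\ge n^{-1-o(1)}$. So the failure of an overwhelming event has probability $o(p_*)$.

We first satisfy the constraints for small and large $t$, allowing a moderate violation in between. We then repair the violation by resetting a few signs, a form of sprinkling.

Scale $q$ so that $q_{\lceil n/2\rceil}=1$. At least half of the weights are then $\le1$ and at least half are $\ge1$, so $V(1)\asymp W(1)\asymp n$. Put $\eta=\ell^{-20}$ and define $t_-,t_+,t_1$ by
\[
N(t_-)=\eta n,\qquad W(t_+)=\eta n,\qquad W(t_1)=\ell^{12}.
\]
Then $t_-\le2\eta<1<t_+<t_1$. Also $c\eta^3n\le V(t_-)\le C\eta n$, the lower bound being Jensen's inequality.

Cut $[t_-,1]$ into $O(\log\ell)$ \emph{cells}, over each of which $V$ changes by a factor at most $2$. Using $W$ in the same way, cut $[1,t_+]$ into $O(\log\ell)$ cells and $[t_+,t_1]$ into $O(\ell)$ cells. Divide the indices into early, late and middle ones:
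\[
\cE=\{i:a_i\le t_-q_i\},\qquad I=[n]\setminus\cE,\qquad\cL=\{i\in I:b_i>t_+q_i\},\qquad\cM=I\setminus\cL .
\]
These sets do not depend on the signs.

\smallskip
\emph{Step 1: estimates that hold overwhelmingly.} For $s\le s'$ we have $P(a_i\le s,\ b_i>s')\le2(1\wedge s)e^{-s'}$. Chebyshev's sum inequality for oppositely ordered sequences gives
\begin{equation}\label{eq:cheb}
\sum_i(1\wedge tq_i)^3e^{-t_+q_i}\le C\eta V(t),\qquad\sum_i(1\wedge t_-q_i)e^{-tq_i}\le C\eta W(t).
\end{equation}
We may discard the indices with $b_i>\ell^2$, since overwhelmingly there are none. For the others,
\[
f_i(t)\le\ell^2(1\wedge tq_i)\one\{a_i\le tq_i\},\qquad h_i(t)\le\ell^2\one\{b_i>tq_i\}.
\]
By~\eqref{eq:cheb}, the mean of $\sum_{\cL}f_i(t)^2$ is then at most $C\ell^4\eta V(t)$ for $t\le1$. The mean of $\sum_{\cE}h_i(t)^2$ is at most $C\ell^4\eta W(t)$ for $t\ge1$.

Apply~\eqref{eq:bern} at the endpoints of the cells, and use monotonicity in $t$. We find that, overwhelmingly, $|\cE|+|\cL|\le C\eta n$ and
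\begin{align}
&\sum_if_i^2\le CV,\qquad\sum_{\cL}f_i^2\le C\ell^{-6}V&&\text{on }[t_-,1],\label{eq:o1}\\
&\sum_ih_i^2\le CW,\qquad\sum_{\cE}h_i^2\le C\ell^{-6}W&&\text{on }[1,t_1],\label{eq:o2}\\
&\#\{i:b_i>tq_i\}\le CW,\qquad\sum_{\cE}e^{-tq_i}\le C\ell^{-6}W&&\text{on }[1,t_1].\label{eq:o3}
\end{align}
Lemma~\ref{lem:max} with $x=\ell$ then shows that, overwhelmingly,
\begin{equation}\label{eq:cross}
\begin{gathered}
|G_{\cL}|\le C\ell^{-2}\sqrt V\ \text{ on }[t_-,1],\qquad|H_{\cE}|\le C\ell^{-2}\sqrt W\ \text{ on }[1,t_1],\\
|G_{\cE}(1)|+|H_{\cL}(1)|\le\sqrt n .
\end{gathered}
\end{equation}

For $t\ge1$ we have $e^{-(t-t_-)q_i}\le2e^{-tq_i}+e^{-\ell^2/2}$, as one sees by separating the cases $tq_i\le\ell^2$ and $tq_i>\ell^2$. With~\eqref{eq:o3}, this gives
\begin{equation}\label{eq:WI}
\sum_{i\in I}e^{-(t-t_-)q_i}\asymp W(t)\quad\text{on }[1,t_1].
\end{equation}
For $i\notin J$, the ordering of $q$ gives $e^{-t_1q_i}\le CW(t_1)/|J|\le C\ell^{-3}$. By~\eqref{eq:cheb}, the sum of these numbers over $\cE\setminus J$ has mean at most $C\ell^{-8}$. So~\eqref{eq:bern} shows that, overwhelmingly,
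\begin{equation}\label{eq:surv}
\sum_{i\in\cE\setminus J}e^{-(t_1-t_-)q_i}\le C/\ell .
\end{equation}

\smallskip
\emph{Step 2: the early indices.} Let $B$ be the event that $J\cap\cE=\emptyset$ and $G_{[n]\setminus J}\ge0$ on $[0,t_-]$. These two conditions are independent. The first fails with probability at most $2t_-|J|=o(1)$. Since $V(t_-)\le n/\ell$, we get $P(B)\ge(1-o(1))\Pin(q_{[n]\setminus J})$. On $B$ we have $G\ge0$ on $[0,t_-]$. We claim that, given $B$, with probability $1-o(1)$,
\begin{equation}\label{eq:early}
G_{\cE}\ge-\ell^{1/10}\sqrt V\ \text{ on }[t_-,1],\qquad\text{and}\qquad b_i\le t_1q_i\ \text{ for all }i\in\cE .
\end{equation}

Let $D$ be the event that $G_{[n]\setminus J}<-\ell^{1/10}\sqrt V$ somewhere in $[t_-,1]$. By Lemma~\ref{lem:max}, the maximum of $G_{[n]\setminus J}^2/V$ over a cell has bounded mean. So $P(D)=O(\ell^{-1/5}\log\ell)$. The event $D$ is decreasing and does not involve $J$. Hence $P(D\mid B)\le P(D)=o(1)$ by Harris's inequality.

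Now condition on all the $(a_i,b_i)$ and on the signs in $\cE$. This determines $B$ and $G_{\cE}$. On $B$, the process $G_{[n]\setminus J}-G_{\cE}$ is conditionally symmetric. If the first condition of~\eqref{eq:early} fails at some time, then $D$ has conditional probability at least $1/2$. So, given $B$, that condition fails with probability at most $2P(D\mid B)=o(1)$.

For the second condition, condition instead on all the variables $Z_i\wedge t_-q_i$ and $Z_i'\wedge t_-q_i$. These determine $B$ and $\cE$. By lack of memory, on $B$ the failure probability is at most the sum in~\eqref{eq:surv}. This proves the claim.

\smallskip
\emph{Step 3: the late and middle indices.} The events $B$ and~\eqref{eq:early} are determined by the set $\cE$ and the pairs $(Z_i,Z_i')$, $i\in\cE$. Condition on these data, and assume that $|I|\ge n/2$ and~\eqref{eq:WI} hold. The variables
\[
\tilde Z_i=Z_i-t_-q_i,\qquad\tilde Z_i'=Z_i'-t_-q_i,\qquad i\in I,
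\]
are then independent exponentials with rate $1$. Their process $H$, evaluated at time $t-t_-$, is $H_I(t)$. By~\eqref{eq:WI}, its variance $W_I(t)$ satisfies $W_I\asymp W$ on $[1,t_1]$.

Define $t_2>t_1$ by $W_I(t_2)=\sqrt\ell$. Since $W_I(t_+)\le n/\ell$, the decreasing event
\begin{equation}\label{eq:late}
H_I\ge\sqrt{W_I}/\ell\ \text{ on }[t_+,t_2],\qquad\tilde Z_i\le\max\bigl((t_2-t_-)q_i,\tilde Z_i'/2\bigr)\ \text{ for all }i\in I,
\end{equation}
has conditional probability at least $\Pfin(q_I)$. It does not depend on the signs in $\cM$.

Repeat the argument of Step~2. The increasing event that $H_I<-\ell^{1/10}\sqrt W$ somewhere in $[1,t_+]$ has probability $o(1)$, and by Harris's inequality this remains true given~\eqref{eq:late}. The process $H_I-H_{\cL}=H_{\cM}$ is symmetric given all the $(a_i,b_i)$ and the signs outside $\cM$. So, given~\eqref{eq:late}, with probability $1-o(1)$,
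\[
H_{\cL}\ge-\ell^{1/10}\sqrt W\quad\text{on }[1,t_+].
\]

No condition imposed so far involves the signs in $\cM$. By~\eqref{eq:o1}, \eqref{eq:o2} and Lemma~\ref{lem:max}, with conditional probability $1-o(1)$ we also have
\[
|G_{\cM}|\le\ell^{1/10}\sqrt V\ \text{ on }[t_-,1],\qquad|H_{\cM}|\le\ell^{1/10}\sqrt W\ \text{ on }[1,t_+].
\]

Let $\mathcal A$ be the intersection of all the conditions obtained in Steps 1--3. Then $P(\mathcal A)\ge p_*/2$. By~\eqref{eq:cross} and the identity $S-S'=G(1)-H(1)$, on $\mathcal A$ we have
\begin{equation}\label{eq:A1}
\begin{gathered}
G\ge0\ \text{ on }[0,t_-],\qquad G\ge-3\ell^{1/10}\sqrt V\ \text{ on }[t_-,1],\\
H\ge-3\ell^{1/10}\sqrt W\ \text{ on }[1,t_+],\qquad|S-S'|\le C\ell^{1/10}\sqrt n .
\end{gathered}
\end{equation}
We claim that on $\mathcal A$ also
\begin{equation}\label{eq:A2}
H^r\ge0\ \text{ on }[t_+,\infty)\quad\text{for all }r\in[1-\ell/\sqrt n,\,1].
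\end{equation}
Indeed, for $r\le1$,
\begin{equation}\label{eq:loss}
H^r(t)\ge H(t)-(1-r)\sum_ib_i\one\{b_i>tq_i\}.
\end{equation}
There are three ranges.
\begin{itemize}
\item On $[t_+,t_1]$ we have $H\ge c\sqrt W/\ell$, by~\eqref{eq:cross} and~\eqref{eq:late}. By~\eqref{eq:o3}, the term subtracted in~\eqref{eq:loss} is at most $C\ell^3W/\sqrt n\le C\ell^{-7}\sqrt W$.
\item On $[t_1,t_2]$ we have $H=H_I\ge\ell^{-3/4}$, by~\eqref{eq:early} and~\eqref{eq:late}. The subtracted term is at most $C\ell^{15}/\sqrt n$.
\item For $t\ge t_2$, every term of $H^r(t)$ is nonnegative. This is clear if $Z_i\le t_2q_i$. Otherwise $i\in I$ and $\tilde Z_i'\ge2\tilde Z_i$. As $t_2\ge2t_-$, we get $Z_i'-Z_i\ge\tilde Z_i\ge Z_i/2$, so $rZ_i'\ge Z_i$.
\end{itemize}

\smallskip
\emph{Step 4: resetting signs.} Let $\mathcal U_-$ and $\mathcal U_+$ be the sets of endpoints of the cells of $[t_-,1]$ and $[1,t_+]$. Put
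\[
\pi_i^-=\one\{b_i\le q_i\wedge\ell^2\}\sum_{u\in\mathcal U_-}\frac{f_i(u)}{\sqrt{V(u)}},\qquad
\pi_i^+=\one\{a_i>q_i,\ b_i\le\ell^2\}\sum_{u\in\mathcal U_+}\frac{h_i(u)}{\sqrt{W(u)}}.
\]
For each $i$ at most one of these is nonzero, and both are at most $n^{-1/3}$. By the triangle inequality in $L^2$,
\begin{equation}\label{eq:cost}
\sum_iE(\pi_i^\pm)^2\le|\mathcal U_\pm|^2\le C\log^2\ell .
\end{equation}
We also have
\begin{equation}\label{eq:gain}
\sum_iE[\pi_i^-f_i(u)]\ge c\sqrt{V(u)}\quad(u\in\mathcal U_-),\qquad\sum_iE[\pi_i^+h_i(u)]\ge c\sqrt{W(u)}\quad(u\in\mathcal U_+).
\end{equation}

To prove the first bound, take $i$ with $q_i\ge1$ and let $s=1\wedge uq_i$. The event $\{a_i\le s/4,\ \frac12\le b_i\le1\}$ has probability at least $cs$, and on it $f_i(u)\ge s/4$. So $E[\pi_i^-f_i(u)]\ge cs^3/\sqrt{V(u)}$. These indices carry at least half of $\sum_i(1\wedge uq_i)^3$.

To prove the second, take $i$ with $q_i\le1$ and let $s=\max(2,uq_i)$. The event $\{1<a_i\le2,\ s+1\le b_i\le s+2\}$ has probability at least $ce^{-uq_i}$, and on it $h_i(u)\ge1$. These indices carry at least half of $\sum_ie^{-uq_i}$, and those with $s+2>\ell^2$ contribute only $o(1)$ to that sum.

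Let $d_-$ and $d_+$ be the two sums in~\eqref{eq:gain} at $u=1$. By~\eqref{eq:gain}, \eqref{eq:cost} and Cauchy--Schwarz, $c\sqrt n\le d_\pm\le C\sqrt n\log\ell$. Define $\kappa_\pm$ by
\[
\kappa_-d_-=\ell^{1/5}\sqrt n,\qquad\kappa_+d_+=(\ell^{1/5}+\ell^{1/8})\sqrt n .
\]
Then $c\ell^{1/5}/\log\ell\le\kappa_\pm\le C\ell^{1/5}$.

Start from the unconditioned variables, and keep all the $(a_i,b_i)$. Independently for each $i$, reset $\xi_i$ to $+1$ with probability $\kappa_-\pi_i^-$, and to $-1$ with probability $\kappa_+\pi_i^+$. A reset to $+1$ can only raise $G$, and does not change $H^r$ on $[1,\infty)$ for $r\le1$. A reset to $-1$ can only raise $H^r$, and does not change $G$ on $[0,1]$.

On $[0,1]$, the gain in $G(t)$ is nondecreasing in $t$, with mean $\kappa_-\sum_iE[\pi_i^-f_i(t)]$. On $[1,\infty)$, the gain in $H(t)$ is nonincreasing in $t$, with mean $\kappa_+\sum_iE[\pi_i^+h_i(t)]$. Each gain is a sum of independent terms in $[0,2\ell^2]$, and its mean is at most $2\ell^{1/5}\sqrt n$. By~\eqref{eq:bern}, the gains at the points of $\mathcal U_\pm$ are overwhelmingly within $n^{1/3}$ of their means.

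Combine this with~\eqref{eq:A1} and~\eqref{eq:gain}. With probability at least $p_*/3$, the new variables satisfy~\eqref{eq:A2} and
\[
G\ge0\ \text{ on }[0,1],\qquad H\ge\frac{c\,\ell^{1/5}}{\log\ell}\sqrt W\ \text{ on }[1,t_+],\qquad S'-S=(1+o(1))\ell^{1/8}\sqrt n .
\]
The resets change neither $S+S'$ nor $\sum_ib_i\one\{b_i>tq_i\}$. The mean of the latter is at most
\[
2\sum_i(1+tq_i)e^{-tq_i}\le C\sum_ie^{-tq_i/2}\le C\sqrt{nW(t)}.
\]
So it is overwhelmingly at most $C\sqrt{nW(t)}$ on $[1,t_+]$. Since also $S+S'=(2+o(1))n$ overwhelmingly, we may assume that $r=S/S'$ lies in $[1-2\ell^{1/8}/\sqrt n,\,1]$.

For this $r$ we have $H^r\ge G\ge0$ on $[0,1]$, by~\eqref{eq:event}. On $[1,t_+]$, the term subtracted in~\eqref{eq:loss} is at most $C\ell^{1/8}\sqrt W$, so $H^r\ge0$ there. On $[t_+,\infty)$ we have~\eqref{eq:A2}. Thus the new variables give $X\prec_qY$ with probability at least $p_*/4$.

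Their law has density $\prod_i\bigl(1+\xi_i(\kappa_-\pi_i^--\kappa_+\pi_i^+)\bigr)$ with respect to the original law. By~\eqref{eq:cost} and the symmetry of the signs, its $\nu$-th moment is at most $\exp(C_\nu\ell^{2/5}\log^2\ell)=n^{o(1)}$. So~\eqref{eq:holder} gives $P_n(q)\ge n^{-o(1)}p_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Pi}}
Scale $q$ so that $\min_iq_i=1$, and write $\lambda=\lambda(q)$. Put
\[
A(t)=\sum_i(Z_i-tq_i)_+,\qquad A'(t)=\sum_i(Z_i'-tq_i)_+,\qquad\mu(t)=\sum_ie^{-tq_i}.
\]
Then $\mu(\lambda)=1$, and $\mu(t+s)\le e^{-s}\mu(t)$ for $s\ge0$. By Proposition~\ref{prop:Pi}, $\Pi_q(X,Y)=(S/S')\tilde\Pi$, where $\tilde\Pi$ is the largest $p$ such that $pA(t/p)\le A'(t)$ for all $t\geq0$.

For the first bound we may assume that $\epsilon\lambda$ exceeds a large constant. Since $\lambda\le\log n$, we then have $P(S/S'<1-\epsilon)\le Ce^{-c\epsilon^2n}\le Ce^{-c\epsilon\lambda}$. After halving $\epsilon$, it therefore suffices to bound $P(\tilde\Pi<1-\epsilon)$.

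The variable $A(t)$ has mean $\mu(t)$ and variance at most $2\mu(t)$. Apply Chebyshev's inequality on a grid along which $\mu$ grows by the factor $1+\delta/4$, and use the monotonicity of $A$. For $\delta\in(0,1)$ and $m>0$ this gives
\begin{equation}\label{eq:rel}
P\bigl(|A(t)-\mu(t)|>\delta\mu(t)\text{ for some }t\text{ with }\mu(t)\ge m\bigr)\le\frac C{\delta^3m}.
\end{equation}
The same holds for $A'$. Let $p=1-\epsilon$ and $x=\epsilon\lambda/4$. Note that $t/p\ge t+2x$ for $t\ge\lambda/2$. We check that $pA(t/p)\le A'(t)$ in three ranges.
\begin{itemize}
\item For $t\le\lambda/2$, use~\eqref{eq:rel} with $\delta=\epsilon/2$ and $m=e^{\lambda/2}$. It gives $pA(t/p)\le pA(t)\le(1-\epsilon/2)\mu(t)\le A'(t)$. The failure probability is at most $C\lambda^3e^{-\lambda/2}$.
\item For $\lambda/2\le t\le\lambda-x$, use~\eqref{eq:rel} with $\delta=1/2$ and $m=e^{x/2}$. It gives
\[
A(t/p)\le A(t+x/2)\le\tfrac32e^{-x/2}\mu(t)\le\tfrac12\mu(t)\le A'(t).
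\]
The failure probability is at most $Ce^{-x/2}$.
\item For $t\ge\lambda-x$, we have $A(t/p)\le A(\lambda+x)$. This vanishes except with probability at most $\mu(\lambda+x)\le e^{-x}$.
\end{itemize}
This proves the first bound.

For the second, suppose that $q_1=1$. With probability at least $(1-e^{-1})e^{-4\lambda-4}$, we have $Z_i'\le(\lambda+1)q_i$ for all $i$, and $Z_1\ge4(\lambda+1)$. Taking $t=\lambda+1$ then shows that $\tilde\Pi\le1/4$. So $\Pi_q(X,Y)\le1/2$ unless $S>2S'$, which has probability at most $Ce^{-cn}$. \qed

\subsection{Proof of Theorem~\ref{thm:main2}}
By~\cite[Proposition 4.1]{CCGO}, $\Pi(x,y)$ is the minimum over $k$ of the sum of the $k$ largest entries of $y$ divided by that of $x$. The exponential representation of order statistics~\cite[Proposition 5.1]{CCGO} then shows that $\Pi(X,Y)$ has the same law as
\[
\frac S{S'}\min_{k\le n}\frac{U_k'}{U_k},\qquad\text{where}\quad U_k=\sum_{i=1}^n\frac{Z_i}{\max(i,k)},\quad U_k'=\sum_{i=1}^n\frac{Z_i'}{\max(i,k)}.
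\]

\emph{The limit law.} Let $D_k=\sum_{i\ge1}(Z_i-Z_i')/\max(i,k)$. Almost surely $\sum_{i\le j}(Z_i-1)=O(j^{2/3})$, and likewise for $Z'$. Summation by parts gives, almost surely and uniformly in $k\le n$,
\[
U_k=1+\log\frac nk+O(k^{-1/3}),\qquad U_k-U_k'=D_k+O(n^{-1/3}),\qquad D_k=O(k^{-1/3}).
\]
Also $S/S'=1+O(n^{-1/3})$. In particular $0\le M<\infty$.

Consider the quantity $(\log n)(U_k-U_k')/U_k$. It tends to $D_k$ for fixed $k$. It is $O(k^{-1/3})$ uniformly for $k\le\sqrt n$, and $O(n^{-1/6}\log n)$ for $k>\sqrt n$. So its maximum over $k$ tends to $M$ almost surely, which proves~\eqref{eq:law}.

By the central limit theorem, $\sqrt kD_k$ is asymptotically centred normal with variance $4$. So the tail event $\{\limsup_k\sqrt kD_k\ge1\}$ has positive probability, and hence probability $1$. Thus $M>0$ almost surely.

\smallskip
\emph{The lower tail.} Overwhelmingly $S/S'=1+O(n^{-1/3})$. So it suffices to prove~\eqref{eq:tail} for $\min_kU_k'/U_k$, uniformly for $t$ in a compact subset of $(0,1)$. Constants may now depend on this subset. Put $\gamma=1/t-1$.

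The variable $U_1$ has the law of the maximum of $n$ independent exponentials. Moreover
\[
Ee^{-sU_1'}=\prod_{i\le n}(1+s/i)^{-1}\sim\Gamma(1+s)n^{-s},
\]
locally uniformly in $s>0$. Therefore
\[
P(U_1'\le tU_1)=E\bigl[1-(1-e^{-U_1'/t})^n\bigr]=nEe^{-U_1'/t}+O\bigl(n^2Ee^{-2U_1'/t}\bigr)\sim\Gamma(1+1/t)n^{-\gamma}.
\]

For $k\ge2$, let $c_i=1\wedge(k/i)$. Then $\sum_{i\le n}c_i\ge k\max(1,\log(n/k))$ and $\sum_{i\le n}c_i^2\le2k$. For $0<\theta\le3/4$, Markov's inequality applied to $\exp(\theta k(U_k-U_k'/t))$ gives
\[
P(U_k'\le tU_k)\le\prod_{i\le n}\frac1{(1-\theta c_i)(1+\theta c_i/t)}\le\exp\Bigl(-\theta\gamma k\max\bigl(1,\log\tfrac nk\bigr)+C\theta^2k\Bigr).
\]
For $2\le k\le\ell^2$ take $\theta=3/4$; these terms sum to at most $n^{-3\gamma/2+o(1)}$. For $k>\ell^2$ take $\theta$ small and fixed; these terms sum to $O(e^{-c\ell^2})$. Both sums are $o(n^{-\gamma})$, and~\eqref{eq:tail} follows. \qed

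\appendix
\section{Proof of the covariance inequalities}\label{app}

We prove Lemma~\ref{lem:cov}. Let $Z$ be exponential with rate $1$, and put
\[
g(s)=s-1+e^{-s}=s^2\int_0^1(1-x)e^{-sx}\,dx .
\]
For $x\le x'$, the indicators of $Z>x$ and $Z>x'$ have covariance $(1-e^{-x})e^{-x'}$. Integrating this identity gives, for $s\le s'$,
\begin{align*}
v(s)&:=\Var(Z\wedge s)=2\int_0^sg(x)e^{-x}\,dx,\\
v(s,s')&:=\Cov(Z\wedge s,Z\wedge s')=v(s)+g(s)(e^{-s}-e^{-s'}),\\
w(s)&:=\Var(Z-s)_+=2e^{-s}-e^{-2s},\\
w(s,s')&:=\Cov\bigl((Z-s)_+,(Z-s')_+\bigr)=e^{-s'}(2+s'-s-e^{-s}).
\end{align*}
For $t\le t'$, the variances and covariances of $G$ and $H$ are twice the sums over $i$ of these functions at $s=tq_i$, $s'=t'q_i$.

We have $v(s)\sim s^3/3$ as $s\to0$, and $v(\infty)=1$. The function $g(x)e^{-x}/x^2$ decreases, so $v(rs)\le r^3v(s)$ for $r\geq1$. This gives the statements on $V$ and $W$. The lower bounds in (a) and (b) follow from $v(s,s')\ge v(s)$ and $w(s,s')\ge w(s')$. Part (d) holds because $Z\wedge s$ and $(Z-s')_+$ are both nondecreasing in $Z$, while they enter $G$ and $H$ with opposite signs. The two limits follow from $v(s,rs)/v(s)\to(3r-1)/2$ as $s\to0$, and $w(s,s+u)/w(s+u)\to1+u/2$ as $s\to\infty$.

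\smallskip
\emph{The upper bound in \textup{(a)}.} We first show that $g/v^{2/3}$ is nondecreasing. In the variable $y=1-e^{-s}$ we have $g=\sum_{k\ge2}y^k/k$ and $dv/dy=2g$. By the inequality of arithmetic and geometric means,
\[
v\,\frac{dg}{dy}=\sum_{j,k\ge2}\frac{y^{j+k}}{jk}\Bigl(\frac j{k+1}+\frac k{j+1}\Bigr)\ge\frac43g^2=\frac23\,g\,\frac{dv}{dy},
\]
which is the required monotonicity. It follows that
\[
v(s,s')\le\tfrac32v(s)^{2/3}v(s')^{1/3}-\tfrac12v(s).
\]
Indeed, the two sides agree at $s'=s$, and their derivatives in $s'$ are $g(s)e^{-s'}$ and $(v(s)/v(s'))^{2/3}g(s')e^{-s'}$. Summing over $i$ and using H\"older's inequality, we obtain
\[
\Cov(G(t),G(t'))\le\tfrac32V(t)^{2/3}V(t')^{1/3}-\tfrac12V(t)=\sqrt{V(t)V(t')}\,\rho_1(u/3).
\]

\smallskip
\emph{The upper bound in \textup{(b)}.} We claim that
\[
w(s,s')\le w(s')\Bigl(1+\frac12\log\frac{w(s)}{w(s')}\Bigr).
\]
Put $a=e^{-s}\ge b=e^{-s'}$. The two sides agree at $a=b$. Their derivatives in $a$ are $\frac{b(1-a)}a$ and $\frac{b(1-a)}a\cdot\frac{2-b}{2-a}$, and the second is at least the first. Summing over $i$ and using the concavity of the logarithm, we obtain
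\[
\Cov(H(t),H(t'))\le W(t')\Bigl(1+\frac12\log\frac{W(t)}{W(t')}\Bigr)=\sqrt{W(t)W(t')}\,\rho_2(u').
\]

\smallskip
\emph{Part \textup{(c)}.} Let $r=t'/t=s'/s$ and $D=Z\wedge s'-Z\wedge s$. Put $\chi=\Cov(Z\wedge s,D)=g(s)\int_s^{s'}e^{-x}\,dx$. Since $g(x)/x^2$ decreases,
\[
\Var D=2\int_s^{s'}(g(x)-g(s))e^{-x}\,dx\le2g(s)\int_s^{s'}\Bigl(\frac{x^2}{s^2}-1\Bigr)e^{-x}\,dx\le(r^2-1)\chi .
\]
In the last step, the average of the increasing function $x^2/s^2-1$ against a decreasing density is at most its uniform average. By convexity, the latter is at most $(r^2-1)/2$.

Since $v(s,s')=v(s)+\chi$ and $v(s')=v(s)+2\chi+\Var D$, we get $(1+r^2)v(s,s')\ge r^2v(s)+v(s')$. Summing over $i$ gives
\[
(1+r^2)\Cov(G(t),G(t'))\ge r^2V(t)+V(t')\ge2r\sqrt{V(t)V(t')}.
\]
Finally, with $z=1/r$, the inequality $(1-z^2)^2\ge0$ yields
\[
\frac{2r}{1+r^2}=\frac{2z}{1+z^2}\ge\frac{3z-z^3}2=\rho_1(2\log r).
\]
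This completes the proof. \qed

\end{document}
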